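# The Worst-Case Cost of Forgetting Points in Random Search: $n^{\Theta(\log n)}$ in Known Environments of Polynomial Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random search makes $n$ moves, each a measurement or a random step from a stored point. Points are seen only through their responses, and a discarded point cannot be recalled. Computing and recording responses are free. For a known environment on a finite domain $B$, we show that every such search can be imitated, within $\delta$ in total variation, with $O(\log n\log L)$ stored points and $L^{O(\log n)}$ moves, where $L=n|B|/\delta$. Conversely, there are environments with $|B|\le n^5$ in which a search storing $n^{1-\varepsilon}$ points needs $n^{\Omega(\varepsilon^2\log n)}$ moves to do what an unrestricted search does in $n$. The worst-case cost on such domains is therefore $n^{\Theta(\log n)}$ for all memory sizes from a multiple of $\log^2 n$ up to $n^{1-\varepsilon}$. Without a bound on $|B|$, it is at least exponential.

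## I. Introduction

A function $Q$ on a set $B$ is to be made small. Its values are available only through measurements, which may be noisy. New points come from a random generator or from a random step taken at a point already at hand. The method of Matyas [2] keeps one point between iterations. Devroye [1] added a learning memory, a possibly growing list of earlier points that can be measured again or used to climb several hills at once. He left the designer almost complete freedom in using the list, and proved convergence whether or not it stays bounded. He expected the memory to lower the cost of the search, but gave no bound on the saving.

Later work treats special cases. When points are drawn independently, convergence rates are known for searches that keep one point [3], and very few stored points suffice for worst-case optimal selection [4]. When points are derived from earlier ones, a population can give an exponential gain over independent runs [5]. Lower bounds on the population size are known for a particular evolutionary algorithm [6] and for particle methods without lookahead [7].

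Arbitrary searches that may return to earlier states were formalized by Azarmehr, Behnezhad, Ghafari and Sudan [8]. They study the identification of a hidden state without a storage constraint, and replace an adaptive test of cost $n$ by a nonadaptive one of cost $n^{O(|B|)}$, up to a factor depending on $|B|$. If the chain is known and its states are fully observed, two stored states minimize the expected time to reach a target [9]. We know of no published counterpart under partial observation, which is the situation created by noise.

This paper determines the largest possible saving, up to a constant factor in the exponent, for known environments whose size is polynomial in the number $n$ of moves. We treat a point like a physical specimen or the snapshot of a simulator: it can be stored and copied, but not read or rebuilt from a description. Only points count as memory, and only moves count as cost. Under these conventions:

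(i) Every search, however it uses its list, can be imitated with $O(\log^2n)$ points in $n^{O(\log n)}$ moves.

(ii) For fixed $\varepsilon>0$, there are environments in which $n^{\Omega(\log n)}$ moves are necessary even with $n^{1-\varepsilon}$ points.

The imitating search measures a point before discarding it, and keeps an unbiased description from which later returns to the point can be simulated. Several ingredients have precedents. Nested tests of hidden states appear in [8]. The description uses an Auerbach basis, also called a barycentric spanner [10]. Simulation with signed weights resembles circuit cutting [11]. The tree traversal builds on register allocation by Horton–Strahler order [12], which was studied for random task trees in [13]. The lower bounds use the standard devices of additive secret sharing and deferred decisions.

## II. Problem Formulation

An *environment* consists of a finite set $B$, distribution functions $F_w$ with means $Q(w)$ for $w\in B$, and a finite set of *moves*. Applied to a point $w$, move $a$ produces a pair $(w',y)$ with law $P_a(w;\cdot)$, independently of the past. The real response $y$ is observed. The point $w'$ is not observed but can be stored. One move is the *measurement*, for which $w'=w$ and $y\sim F_w$. Other moves may be random steps from $w$, or draws from a generator that ignores $w$.

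A *search* starts with one stored point $x$. It repeatedly chooses a stored point and a move, by any measurable randomized rule based on the past responses. Finally it names a stored point $W$. It *attains level $q$* if $Q(W)\le q$.

A search has *memory $M$* if all its points, including each new one, are held in $M$ cells. Copying between cells is free, and overwriting a cell destroys its content. The search may know the environment but need not know $x$. Thus an unknown environment from a known finite family is covered by taking the disjoint union of the domains. All logarithms are to base 2.

The following notation assumes finitely many possible responses. The Appendix reduces the general case to this one. A *history* of length $j$ is a list
$$\tau=((p_1,a_1,y_1),\dots,(p_j,a_j,y_j)),\qquad 0\le p_i<i.$$
Node $0$ is the starting point, and node $i$ results from applying $a_i$ to node $p_i$. Let $g_\tau(x)$ be the probability that these moves give these responses when node $0$ is $x$.

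A *plan* of length $t$ is a deterministic rule for choosing $t$ moves. We identify it with the set $\Pi$ of histories of length $t$ consistent with it. Let $U_t$ be the finite set of functions
$$f=\sum_{\tau\in\Pi}\varphi(\tau)g_\tau,\qquad \Pi\text{ a plan of length }t,\quad\varphi(\tau)=\pm1. \tag{1}$$
Their linear span $S_t$ contains $g_\tau$ for every $\tau$ of length at most $t$. For $\lambda\in\mathbb R^B$ put
$$\lambda(f)=\sum_w\lambda_wf(w),\qquad \|\lambda\|_t=\max_{f\in U_t}\lambda(f).$$
This is a seminorm, and the unit mass $\delta_x$ has $\|\delta_x\|_t=1$.

The *branch* of a node $i\ge1$ consists of $i$ and its descendants. The moves that create it form a history $\tau[i]$ starting at node $p_i$. The *line* of a node $e$ is its ancestral sequence $0=j_0<\dots<j_r=e$. A *side branch* is the branch of a node $i$ that is off the line and whose parent, say $j_{l(i)}$, is on it. By conditional independence, the probability that a plan produces $\tau\in\Pi$ with the point $w$ at node $e$ is
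$$\sum_{x_0=x,\;x_1,\dots,\;x_r=w}\ \prod_{l=1}^rP_{a_{j_l}}(x_{l-1};x_l,y_{j_l})\prod_{\text{side branches }i}g_{\tau[i]}(x_{l(i)}). \tag{2}$$

## III. The Search Procedure

Fix $n\ge2$ and $0<\delta\le1/2$, and put $\gamma=\delta/(320n^3)$. A *$t$-sketch* of $x$ is a random $\lambda\in\mathbb R^B$, computed from moves begun at $x$, such that
$$E\lambda(f)=f(x)\quad(f\in S_t),\qquad E\|\lambda-\delta_x\|_t^2\le\gamma^2. \tag{3}$$
Any fixed unit mass is a $0$-sketch. We shall pass from $t$-sketches to $(2t+1)$-sketches.

**Emulators.** For histories of length at most $t$, define backwards
$$m_\lambda(\tau)=|\lambda(g_\tau)|\ \text{ if }|\tau|=t,\qquad m_\lambda(\tau)=\max_{p,a}\sum_ym_\lambda(\tau,(p,a,y))\ \text{ if }|\tau|<t.$$
Backward induction gives
$$m_\lambda(\emptyset)=\|\lambda\|_t,\qquad |\lambda(g_\tau)|\le m_\lambda(\tau)\le g_\tau(x)+m_{\lambda-\delta_x}(\tau). \tag{4}$$
Set $\pi(\emptyset)=1$ and $\pi(\tau)=m_\lambda(\tau)/\max(1,\|\lambda\|_t)$ for $1\le|\tau|\le t$. Set $\pi=0$ on longer histories.

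The *emulator* of $\lambda$ invents responses. With history $\tau$ and request $(p,a)$, it answers $y$ with probability $\pi(\tau,(p,a,y))/\pi(\tau)$. With the remaining probability it fails. Its *weight* after a nonempty history $\tau$ is $\lambda(g_\tau)/\pi(\tau)$, whose absolute value is at most $\max(1,\|\lambda\|_t)$.

**The family of a plan.** Suppose that $t$-sketches are available. Take a plan $\Pi$ of length $s\le2n$ and signs $\varphi(\tau)$. For each $\tau\in\Pi$, choose a node $e(\tau)$ all of whose side branches have at most $t$ nodes.

The *family* of $\Pi$ is the following branching process. A member born at time $j$ consists of a real point, a history of length $j$ in which that point is node $j$, and the sketches taken by its ancestors. The first member is $x$ with the empty history. Each member $u$ is processed as follows.

(i) Take $s$ independent $t$-sketches of its point, numbered $1,\dots,s$.

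(ii) Continue its history according to $\Pi$ without making real moves. If step $i$ is applied to a node on the line of $j$, it starts a side branch. That branch is served from then on by the emulator of that node's $i$th sketch. Inherited side branches keep their emulators. Stop at length $s$ or at the first failure.

(iii) For every step $i>j$ at which this continuation requested a move $a$ at node $j$, whether or not the emulator then failed, create one child. Apply $a$ to the real point of $u$, obtaining $(x',y)$. The child has point $x'$. Its history is the continuation up to step $i-1$, followed by $(j,a,y)$.

(iv) If the continuation reached a complete history $\tau$ with $e(\tau)=j$, the *value* $v_u$ is $\varphi(\tau)$ times the product of the weights of its side branches. Otherwise $v_u=0$.

Different members do not interact, although the branches of the original plan may interact arbitrarily.

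**Traversal.** From a family we need only $\sum_uv_u$ and the point of one member drawn with probability proportional to $|v_u|$. For any collection of members, these and $\sum|v_u|$ form a summary that occupies one cell. Summaries of disjoint collections can be merged.

A *scheme* has an initial trial and two trials at each *token*. A trial is a repeatable random procedure that reports some members and returns either a token or nothing. To *unfold* a scheme is to perform its initial trial and both trials at every token returned, once each.

The family is the unfolding of a scheme whose tokens $(u,l)$ stand for the $l$th child of a member $u$ that has gone through (i), (ii) and (iv).

- The first trial creates that child, carries out (i), (ii) and (iv) for it, and reports it. It returns the token of the child's first child, if there is one.
- The second trial returns $(u,l+1)$, if that token exists.
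- The initial trial treats the first member as the first trial treats a child.

Given any scheme, to *insist* on a trial is to repeat it until it returns a token, keeping only the report of the last repetition. To *descend* from a token $\xi$, perform both of its trials once. Keep the report of a trial that returns nothing. Of a trial that returns a token, remember only that it did so. Then act as follows.

(a) If neither trial returned a token, return nothing.

(b) If both did, return $\xi$.

(c) If exactly one did, insist on it, replace $\xi$ by the result, and continue the descent.

In the *derived scheme*, trial $i$ at $\xi$ insists on the old trial $i$ and descends from the result. The new initial trial performs the old one once and descends if a token is returned.

The traversal runs in rounds. Round $0$ is the initial trial of the original scheme. Round $k+1$ is the descent that extends the initial trial of the $k$th derived scheme to that of the next. The traversal stops when a round returns nothing.

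**The recursion.** Let $s=2t+1$. In a history of length $s$, two branches with more than $t$ nodes cannot be disjoint. Let $e(\tau)$ be the last node with such a branch, or $0$ if there is none. All its side branches have at most $t$ nodes.

By Lemmas 2 and 4 of the Appendix, a traversal then gives an unbiased estimate $\sum v_u$ of $f(x)$, for any $f\in U_s$ written as in (1). For each of the at most $|B|$ basis functions of Lemma 1, average
$$R=\lceil7500n^5|B|^2/\gamma^2\rceil$$
such estimates. Lemmas 1 and 3 turn the averages into an $s$-sketch. After $J=\lceil\log(n+1)\rceil$ stages we have $t$-sketches with $n\le t<2n$.

**The final stage.** Append a measurement of its output to the search that is to be imitated, so that the output is node $s=n+1$. Take $e(\tau)=s$ and $\varphi=1$, and traverse $R$ independent families. Name the point of a member drawn from their union with probability proportional to $|v_u|$. If all values vanish, name $x$.

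## IV. Theorems on the Cost of Search

**Theorem 1.** There is an absolute constant $c$ with the following property. Let a known environment on a finite set $B$ be given, together with any search of at most $n\ge2$ moves. Let $0<\delta\le1/2$ and $L=n|B|/\delta$. Then there is a search with
$$\text{memory at most }c\log n\log L\quad\text{and at most }L^{c\log n}\text{ moves}$$
such that, for every starting point, the two outputs have laws within $\delta$ in total variation.

*Proof.* See the Appendix.

The theorem requires no tail condition on the noise, and its bounds do not depend on the number of available moves. The next result shows that the exponent $\log n$ is necessary.

**Theorem 2.** For all integers $K\ge1$ and $\ell\ge2$ there are an environment with $|B|\le K(\ell+1)^5$ and $\min Q=0$, and a starting point, for which the following hold.

(i) Some search attains level $0$ with probability at least $9/10$ in $20K\ell4^K$ moves.

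(ii) Every search with memory $M$ and at most $T$ moves attains level $0$ with probability at most $2T(M/\ell)^K$.

*Proof.* See the Appendix.

Consider all known environments with $|B|\le n^5$, all starting points, and all levels that some search of $n$ moves attains with probability at least $9/10$. Let $V(n,M)$ be the least $T$ such that, in each case, some search with memory $M$ and $T$ moves attains that level with probability at least $1/2$.

**Theorem 3.** There is an absolute constant $c$ such that, for $0<\varepsilon<1$ and all sufficiently large $n$,
$$n^{(\varepsilon^2/20)\log n}\le V(n,M)\le n^{c\log n}\qquad\text{whenever }c\log^2n\le M\le n^{1-\varepsilon}.$$
Moreover, $V(n,M)\ge2^{(\log(n/M))^2/20}$ whenever $n/M\ge c$.

*Proof.* The upper bound is Theorem 1 with $\delta=2/5$. For the lower bound, put $\rho=n/M$, $K=\lfloor(\log\rho)/8\rfloor$ and $\ell=\lceil M\sqrt\rho\rceil$. If $\rho$ exceeds an absolute constant, then
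$$20K\ell4^K\le40KM\rho^{3/4}\le n,\qquad K(\ell+1)^5\le n^5.$$
Theorem 2 now gives $V(n,M)\ge\rho^{K/2}/4\ge2^{(\log\rho)^2/20}$. ∎

In particular, a polynomial bound on $V(n,M)$ requires $M\ge n2^{-O(\sqrt{\log n})}$.

*Remark.* The example in Theorem 2 has exact measurements, but $Q$ does not determine the point. Part (ii) remains true with additive standard Gaussian noise, since a search could add that noise itself. Part (i) then needs only a logarithmic number of repetitions of each measurement.

Some restriction on $|B|$ is needed in Theorem 3.

**Theorem 4.** For every integer $h\ge8$ there is a finite environment in which an unrestricted search surely attains $\min Q$ in $3h+3$ moves, while a search with memory at most $h/4$ needs at least $\frac12(4/3)^{h/2}$ moves to attain it with probability $1/2$.

*Proof.* See the Appendix.

## V. Conclusion

A growing list of points can save more than any polynomial factor, even against a search that knows the environment and remembers every response. In this sense the expectation of [1] is correct. On known domains of polynomial size, however, recorded responses can replace all but $O(\log^2n)$ of the points at quasi-polynomial cost. Raising the memory from there to $n^{1-\varepsilon}$ changes the worst-case exponent by at most a constant factor.

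The examples are constructed for the purpose, and the results count moves rather than computation. The constants in the two exponents do not match. We have not determined the cost for memories below the order $\log^2n$, or for an environment about which only $|B|$ is known.

## VI. Appendix

**Lemma 1.** There are a basis $f_1,\dots,f_d\in U_t$ of $S_t$, with $d\le|B|$, and vectors $\mu_1,\dots,\mu_d\in\mathbb R^B$ with the following property. If each $\hat f_i$ has mean $f_i(x)$ and variance at most $\gamma^2/|B|^2$, then $\sum_i\hat f_i\mu_i$ is a $t$-sketch of $x$.

*Proof.* Choose the $f_i\in U_t$ to maximize the absolute determinant in fixed coordinates on $S_t$. Choose the $\mu_i$ so that $\mu_i(f_j)=1_{\{i=j\}}$. By Cramer's rule, $|\mu_i(f)|\le1$ for all $f\in U_t$, so $\|\mu_i\|_t\le1$. On $S_t$ we have $\delta_x=\sum_if_i(x)\mu_i$. This gives unbiasedness and
$$\Big\|\sum_i\hat f_i\mu_i-\delta_x\Big\|_t\le\sum_i|\hat f_i-f_i(x)|.$$
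Minkowski's inequality completes the proof. ∎

**Lemma 2.** For every $w\in B$,
$$E\sum_uv_u1_{\{u\text{ has point }w\}}=E\big[\varphi(\tau)1_{\{\text{node }e(\tau)\text{ is }w\}}\big],$$
where the right side refers to a real run of $\Pi$ from $x$.

*Proof.* Fix $\tau\in\Pi$, the line $j_0,\dots,j_r$ of $e(\tau)$, and points $x_0=x,\dots,x_r=w$. At most one member has these ancestral birth times. It exists, has these ancestral points and has continuation $\tau$ precisely when two things happen. First, the real moves on the line give the pairs $(x_l,y_{j_l})$. Second, the emulators supply all the other responses in $\tau$.

The probabilities of the answers on a side branch $i$ multiply to $\pi(\tau[i])$. Multiplication by the weight turns this into $\lambda(g_{\tau[i]})$. By (4), this also holds when $\pi(\tau[i])=0$, since both quantities then vanish.

Different side branches use different sketches, which are independent given the points on the line. Each side branch has at most $t$ nodes, so by (3) its factor has mean $g_{\tau[i]}(x_{l(i)})$. Summing over the intermediate points gives $\varphi(\tau)$ times (2). Now sum over $\tau$. ∎

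For a member $u$, let $\Lambda_u$ be the product of $\max(1,\|\lambda\|_t)$ over its $s$ sketches. Let $D_u$ be the product of the $\Lambda$'s of its strict ancestors. Then $|v_u|\le D_u\Lambda_u$. Let $Z$ be the number of members, which is at most $2^s$.

**Lemma 3.**

(i) For each time $e$, $\ E\sum_{u\text{ born at }e}D_u^2\le1+\delta/4$.

(ii) $E(\sum_u|v_u|)^2\le7500n^5$.

(iii) $EZ\le6n$, and $P\{Z\ge z\}\le\exp(-z/(1352n^4))$ for integers $z\ge12n$.

*Proof.* Condition on a newly born member $u$, with birth time $j$ and point $x'$. By (3),
$$E\Lambda_u^2\le(1+\gamma)^{2s}\le1+4s\gamma\le2. \tag{5}$$
Define its *ideal continuation* by making real moves throughout the branch of node $j$ and using the inherited sketches for all other steps. Let $\psi_e(u)$ be the probability that this continuation completes step $e$ with node $e$ in the branch of $j$. Thus $\psi_j(u)=1$, and $\psi_e(u)=0$ for $e<j$. For $j=0$ the branch is the whole history. We claim that
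$$E\Big[\Lambda_u^2\sum_{u'\text{ child of }u}\psi_e(u')\Big]\le\psi_e(u)+\eta\quad(e>j),\qquad\eta=5s^2\gamma. \tag{6}$$

Fix the sketches $\lambda_1,\dots,\lambda_s$ of $u$. Let $A_i$ be the event that step $e$ is completed, node $i$ is a child of $j$, and node $e$ lies in the branch of $i$. The expected contribution to $\sum\psi_e(u')$ from a child born at time $i$ is the probability of $A_i$ in a mixed run. In that run, the branch started from $j$ at time $i$ is real and all other branches from $j$ are emulated.

Replace those other emulators by real branches, one at a time. When replacing the $k$th, fix all randomness outside its branch. The requests made to that branch then follow a deterministic rule. The event $A_i$ corresponds to a set $H$ of histories consistent with this rule, none a prefix of another. By (4) and the recursion defining $m$,
$$\sum_{\tau\in H}\pi(\tau)\le\sum_{\tau\in H}g_\tau(x')+\|\lambda_k-\delta_{x'}\|_t.$$
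Hence this replacement lowers the probability of $A_i$ by at most the last term.

After all replacements, the run is the ideal continuation of $u$. There the $A_i$ are disjoint and their probabilities sum to $\psi_e(u)$. Averaging over the sketches gives $E\sum\psi_e(u')\le\psi_e(u)+s^2\gamma$. Since $\sum\psi_e(u')\le s$, inserting $\Lambda_u^2$ adds at most $4s^2\gamma$ by (5). This proves (6).

Write $N_e$ for the expectation in (i). Multiply (6) by $D_u^2$, sum over the members born before $e$, and take expectations. The terms belonging to members born strictly between $0$ and $e$ cancel, leaving
$$N_e\le1+\eta\sum_{j<e}N_j.$$
Hence $N_e\le(1+\eta)^e\le1+\delta/4$, because $s\eta\le\delta/8$. This proves (i).

The same argument applies to the family descending from any newly born member, with the products $D$ restarted there. Each such family therefore has expected size at most $6n$. By (5), it also has $E\sum D_u^2\Lambda_u^2\le12n$.

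For (ii), define $\Sigma_u=\Lambda_u(1+\sum_{u'}\Sigma_{u'})$, where $u'$ ranges over the children of $u$. At the first member, $\Sigma$ bounds $\sum|v_u|$. Given the sketches and continuation of $u$, the $\Sigma_{u'}$ are independent, with means at most $12n$. There are at most $2n$ of them, so
$$E\Sigma_u^2\le E\Big[\Lambda_u^2\Big((25n^2)^2+\sum_{u'}\Sigma_{u'}^2\Big)\Big].$$
Iteration gives the bound $(25n^2)^2\cdot12n=7500n^5$.

For (iii), process the members one at a time. The conditional expectations of $Z$ form a martingale that starts at no more than $6n$. Its increments have absolute value at most $1+2n\cdot6n\le13n^2$. If $Z\ge z$, its value after $z$ steps is at least $z$. Azuma's inequality [14] bounds the probability of this by $\exp(-(z-6n)^2/(338zn^4))$, which gives (iii). ∎

**Lemma 4.** Attach a nonnegative random cost to each original trial, and let $C$ be the expected cost of unfolding the original scheme. The traversal ends almost surely, and the members it keeps have the joint law of the family. For every $\kappa\ge0$:

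(i) Rounds $0,\dots,\kappa$ have expected total cost at most $2^\kappa C$.

(ii) They use at most $2\kappa+2$ cells, besides the starting point and the workspace of one original trial.

(iii) Round $\kappa+1$ is entered with probability at most $P\{Z\ge2^\kappa\}$.

*Proof.* Unfold a derived scheme. At every old token that is reached, both old trials are performed once. Each trial that returns a token is later insisted on, either in the same descent or at the start of a derived trial.

Call the *effective result* of an old trial its first result if that contained no token, and the result of insisting otherwise. Suppose the trial returns a token with probability $p$. With probability $p$, the effective result has the law of the trial conditioned on returning a token. With probability $1-p$, it has the law conditioned on not doing so. It therefore has exactly the law of the trial. Given the token, the two effective results are independent of each other and of the results outside its subtree. Hence the effective results form an unfolding of the old scheme, and theirs are the reports that are kept.

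If the old trial has mean cost $b$, the mean cost spent on it is $b+p(b/p)=2b$, or $b$ when $p=0$. So derivation at most doubles the expected cost of unfolding. Almost surely, insisting occurs only when $p>0$, and then it ends.

The derived tokens are the old tokens with two children in the token tree. Their number is at most half the number of old tokens. Rounds $0,\dots,\kappa$ are the initial trial of the $\kappa$th derived scheme, so (i) and (iii) follow. Since $Z\le2^s$, some derived scheme has no tokens. Its initial trial is its whole unfolding, which proves the assertion about the law.

Finally, each derivation adds one cell for the current token and one for the summary of the kept reports. This gives (ii). ∎

**Proof of Theorem 1.** We first reduce to finitely many responses. The probabilities of the search's finitely many choices are measurable functions of earlier responses. Let $\mu$ be the average of the response laws over all points and moves. Replace these functions by their conditional expectations, under products of $\mu$, given a finite partition of the real line applied to each response. By martingale convergence, a fine enough partition changes the output law by at most $\delta/4$ for every starting point.

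The search is now a finite mixture of plans with output rules. We draw one in advance and pad it to length $n$. Apply the procedure of Section III, at first without limits on moves or memory. Lemmas 1–4 show by induction that every stage produces sketches satisfying (3).

*Accuracy.* Let $\nu$ be the output law of the plan. For one family of the final stage, put
$$\nu'(w)=E\sum_u|v_u|1_{\{u\text{ has point }w\}}.$$
Lemma 2 gives $\nu'\ge\nu$. Only members born at time $s$ have nonzero values, and for them $|v_u|\le D_u$. By Lemma 3(i), the total mass $b$ of $\nu'$ lies in $[1,1+\delta/4]$. So $\nu'/b$ is within $\delta/4$ of $\nu$.

For $A\subseteq B$, let $Y(A)$ be the average, over the $R$ families, of the total absolute value of the members with points in $A$. The output lies in $A$ with conditional probability $Y(A)/Y(B)$ when $Y(B)>0$, and $EY(A)=\nu'(A)$. By Lemma 3(ii),
$$|P\{W\in A\}-\nu'(A)/b|\le E|1-Y(B)/b|\le\sqrt{7500n^5/R}\le\delta/4.$$

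*Resources.* Note that $L\ge4$, and choose $\kappa$ with $L^{20}\le2^\kappa<2L^{20}$. Call a move, or the start of a traversal, *charged* if every traversal then in progress is in one of its rounds $0,\dots,\kappa$. Let $C_k$ be the largest expected number of charges in a sketch of stage $k$, over all starting points. Thus $C_0=0$.

Use charges as costs in Lemma 4. With Lemma 3(iii), this gives
$$C_{k+1}\le|B|R\big(1+2^\kappa\cdot6n(1+2nC_k)\big),$$
and hence $1+C_{k+1}\le L^{53}(1+C_k)$. The final stage obeys the same bound. Since $J+1\le3\log n$, the expected number of charges in the whole procedure is at most $C=L^{159\log n}$.

Now stop the procedure, and name $x$, if any traversal is about to enter round $\kappa+1$ or if the number of moves is about to exceed $8C/\delta$. Until then everything is charged. By Markov's inequality, the second cause of stopping has probability at most $\delta/8$.

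Given the past, each new traversal enters round $\kappa+1$ with probability at most $\exp(-L^{16}/1352)$, by Lemmas 3(iii) and 4(iii). So the first cause has probability at most
$$C\exp(-L^{16}/1352)\le\delta/8.$$
The five errors add up to at most $\delta$.

At most $J+1$ traversals are in progress at once, and each needs $O(\kappa)$ cells of its own. The memory is therefore $O(\log n\log L)$. The number of moves is at most $8C/\delta=L^{O(\log n)}$. ∎

**Proof of Theorem 2.** All secrets below are residues modulo $\ell+1$, identified with $0,\dots,\ell$. Besides a dummy starting point, there are three kinds of points:

- *trunk points* $(j,\sigma,b)$, with $1\le j\le K+1$, secret $\sigma$, and $b\in\{0,1\}$;
- *vaults* $(k,\sigma)$, with depth $0\le k\le K$ and secret $\sigma$;
- *corridor points* $(k,\sigma,i,z,p,r)$, with $1\le k\le K$, $1\le i\le\ell$, and residues $z,p,r$.

Their total number is at most $K(\ell+1)^5$. Measurements are exact. We set $Q=0$ at the points $(K+1,\sigma,1)$, $Q=2+\sigma$ at the vault $(0,\sigma)$, and $Q=1$ elsewhere. The other moves give a constant response. They act as follows, and lead to the dummy point in all unlisted cases.

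- *Restart*, at any point, gives $(1,\sigma,1)$ with a fresh uniform $\sigma$.
- *Answer $a$*, at $(j,\sigma,b)$ with $j\le K$, gives $(j+1,\sigma',b1_{\{a=\sigma\}})$ with a fresh uniform $\sigma'$.
- *Door* gives the vault $(K,\sigma)$ at a trunk point, and the vault $(k-1,z)$ at a corridor point.
- *Forward*, at a corridor point with $i<\ell$, increases $i$ by one and draws a fresh uniform $z$. With probability $1/\ell$ the new point is *marked*, and $(p,r)$ becomes $(i,\sigma-z)$, using the new $i$ and $z$. Otherwise $(p,r)$ is kept. For this move, a vault of depth $k\ge1$ counts as a corridor point with $i=p=r=0$.
- *Position* and *pad*, at a corridor point with $i=\ell$, give the vaults $(k-1,p)$ and $(k-1,r)$ respectively.

(i) Let $c_k$ bound the expected cost of learning the secret of a stored vault of depth $k$. Then $c_0=1$. For $k\ge1$, walk along a corridor, store all its points, and learn $p$ recursively. If $p=0$, start a new corridor. This happens with probability $(1-1/\ell)^\ell<1/2$. Otherwise learn $r$ through the pad, and learn $z$ through the door at the stored $p$th point. Then $\sigma=r+z$. Therefore
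$$c_k\le2(\ell+1+c_{k-1})+2(1+c_{k-1}),$$
which gives $c_K\le2\ell4^K-4$.

Learning and answering $K$ successive trunk secrets attains level $0$ at expected cost at most $1+K(c_K+2)\le2K\ell4^K$. Markov's inequality gives (i).

(ii) Fix the search's own randomness. Change $Q$ to $1$ at all trunk points. This does not alter the probability of ever producing a point $(K+1,\sigma,1)$, which we now bound. In this proof, copies and measurements do not count as new nodes.

For a corridor node $c$, write $z_c$ for its fresh residue, $\sigma_c$ for the secret of the vault at which its corridor starts, and $r_c=\sigma_c-z_c$. Imagine an observer who looks at hidden quantities only when they are needed. Whenever a vault of depth $0$ is measured, the observer *opens* it. A vault is opened as follows.

(a) If it came from a trunk point, read that point's secret.

(b) If it came through the door of $c$, evaluate $z_c$.

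(c) If it came from position or pad, read all marks on its corridor. These determine $p$. In the case of pad with $p\ne0$, also evaluate $r_c$ for the last marked node $c$.

To *evaluate* one of $z_c,r_c$, do nothing if it is already known, and read it if neither is known. If only the other is known, open the vault at the start of the corridor and subtract from $\sigma_c$.

Given everything read earlier, a newly read mark is present with probability $1/\ell$, and the unread trunk secrets are independent and uniform. To see this, note that at most one of $z_c,r_c$ is ever read. Fix a genealogy and a choice of one variable from each such pair. The chosen variables, the trunk secrets and the marks are then independent, and the residues among them are uniform, because $\sigma_c$ depends only on earlier nodes. Any specified finite course of the search and the observer occurs exactly when specified variables from one such collection take specified values. This proves the assertion.

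Let $b_k$ be the expected number of distinct vault nodes of depth $k$ that are opened. Clearly $b_0\le T$. We show that
$$b_k\le(M/\ell)\,b_{k-1}\qquad(1\le k\le K). \tag{7}$$

Call a corridor node $c$ *available* if, when its mark is first read, one of the following holds:

- $z_c$ is already known;
- some cell holds $c$, or a node descending from $c$ through its door.

If $c$ is not available, then $z_c$ is never evaluated, since nothing behind its door can be measured afterwards. Also, $r_c$ is evaluated only if $c$ is marked. A vault of depth $k\ge1$ is opened only when both variables are evaluated at some node of one of its corridors. That node must be available and marked. Availability is decided before the mark is read, so $b_k$ is at most $1/\ell$ times the expected number of available corridor nodes of depth $k$.

Each node available for the first reason has its own opened door vault of depth $k-1$. New marks are read only at the first opening of a position or pad vault of depth $k-1$. At that moment, at most $M$ nodes of its corridor are available for the second reason. So the number of available nodes is at most $M$ times the number of opened vaults of depth $k-1$. This proves (7).

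It follows that a vault of depth $K$ is opened with probability at most $T(M/\ell)^K$. If none is opened, no trunk secret has been read. Each of the at most $T$ trunk nodes with $j=K+1$ then has $b=1$ with conditional probability $(\ell+1)^{-K}$. The total probability is at most
$$T(M/\ell)^K+T(\ell+1)^{-K}\le2T(M/\ell)^K.\qquad∎$$

**Proof of Theorem 4.** Let $I=\{1,\dots,2^h\}$. A *chain point* of rank $i\le h$ carries tables $f_1,\dots,f_i:I\to\{0,1\}$. The last table is drawn uniformly when the point is created, and the others are inherited. Measurements are exact, and the other moves are as follows.

- *Restart* gives a chain point of rank $1$.
- *Next* raises the rank by one. At rank $h$ it gives a *challenge*, which carries the tables and $h$ independent uniform pairs $(i_l,u_l)\in\{1,\dots,h\}\times I$. Each list of pairs has its own value of $Q$, at least $4$.
- *Ask $u$*, at rank $i$, gives a terminal point with $Q=2+f_i(u)$.
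- *Answer $v$*, for $v\in\{0,1\}^h$, turns a challenge into a terminal point. It has $Q=0$ if $v_l=f_{i_l}(u_l)$ for all $l$.

Elsewhere $Q=1$, and unlisted cases lead to a dummy starting point.

An unrestricted search stores a chain, creates and measures a challenge, asks for and measures the $h$ entries, and answers. This takes $3h+3$ moves.

Now take a search with memory at most $h/4$ and $T\le2^h$ moves. As before, we may replace $Q=0$ by $Q=1$ when bounding the probability of producing a correct answer. We also disclose every challenge and every entry asked for. Given all that the search sees, the entries never asked for are independent and uniform.

When a challenge is created, at most $h/4$ of its chain ancestors are stored. The tables created at the other ancestors can never be asked about again. Call a pair of the challenge *blind* if its ancestor is not stored, its entry has not been asked for, and it differs from the preceding pairs. Given the past and the preceding pairs, it fails to be blind with probability at most
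$$\frac14+\frac{T+h}{h2^h}\le\frac12.$$
The number $\beta$ of blind pairs thus satisfies $E2^{-\beta}\le(3/4)^h$. Given all that the search sees, each answer to this challenge is correct with probability at most $2^{-\beta}$.

There are at most $T$ challenges and at most $T$ answers to each, so the success probability is at most $T^2(3/4)^h$. Success with probability $1/2$ therefore requires $T\ge\frac12(4/3)^{h/2}$. This inequality also holds when $T>2^h$. ∎
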